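# Differentially Private Quantiles for Small δ: the Optimal Error and Its Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private quantile mechanism receives a dataset from an ordered domain of size $b$ and returns points whose ranks are close to $m$ prescribed ranks. We show that its best possible error under $(\varepsilon,\delta)$-differential privacy is governed by
$$\Lambda=\sum_{i=1}^{L}\min\{\ln(1/\delta),\ \ln^{(i)}b\},$$
where $\ln^{(i)}$ is the iterated logarithm and $L=\log^*b$. For fixed $\varepsilon\le1$, fixed $m$ and $\ln(1/\delta)=\omega(L\log L)$, the optimal rank error at constant confidence is $(1+o(1))\Lambda/(2\varepsilon)$ as $b\to\infty$. Under pure privacy this is $(1+o(1))\ln b/(2\varepsilon)$, and it remains so whenever $\log^2m=o(\log b)$. The lower bound needs one quantile at least $\Lambda/\varepsilon$ ranks from both ends of the data. The upper bound is information-theoretic and needs no gap between quantiles. For one quantile and all sufficiently small $\delta\le(\varepsilon/L)^2$, we also attain the optimal order $\Theta(\Lambda/\varepsilon)$ in polynomial time. This removes the extra factor $\log(1/\delta)$ from the bound of Cohen, Lyu, Nelson, Sarlós and Stemmer (STOC '23).

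## 1 Introduction

Given $n$ points from a domain of size $b$ and quantiles $q_1,\dots,q_m$, we want to release points $z_1,\dots,z_m$ such that each $z_j$ has rank close to $q_jn$. Under pure differential privacy, Imola, Boninsegna, Keller, Aamand, Roy Chowdhury and Pagh [1] achieve rank error $O((\log b+\log^2m)/\varepsilon)$ for well-separated quantiles. Under approximate privacy, $\log b$ can be replaced by roughly $\log^*b\cdot\log^2(1/\delta)$ [3]. As [1] points out, the second bound is the worse one when $\delta$ is small. This raises the question of how much accuracy a given $\delta$ can buy.

Put $\ell_0=b$ and $\ell_i=\ln\ell_{i-1}$, and define
$$L=\max\{i:\ell_i\ge1\},\qquad \lambda=\ln(1/\delta),\qquad \mu=\min\{\lambda,\ln b\},\qquad \Lambda=\sum_{i=1}^L\min\{\lambda,\ell_i\}.$$
For $\delta=0$ we take $\lambda=\infty$. Throughout, $0<\varepsilon\le1$ and $\mu\ge16$. A quantile $q$ is *central* if $\Lambda/\varepsilon\le\lfloor qn\rfloor\le n-\Lambda/\varepsilon$. Our results hold under both add/remove and substitute adjacency.

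- **The leading constant.** Let $\gamma\in(0,1]$, $\beta\in(0,1/3]$ and $\tau=\ln(4m/\beta)$. Suppose that, for a sufficiently large absolute constant $C$,
$$\mu\ \ge\ C\gamma^{-4}\,\tau\,\bigl(\tau+L\ln(\mu/\varepsilon)\bigr).\tag{$\star$}$$
Then any $m$ quantiles can be released with error at most $(1+\gamma)\Lambda/(2\varepsilon)$ with probability $1-\beta$. Error below $(1-\gamma)\Lambda/(2\varepsilon)$ is impossible even for one central quantile.

- **The optimal order for larger δ.** If $\delta\le(\varepsilon/L)^2$ and $\mu$ exceeds an absolute constant, the optimal error for one central quantile at constant confidence is $\Theta(\Lambda/\varepsilon)$. A polynomial-time mechanism attains it.

The formula describes a staircase. Each iterated logarithm of $b$ contributes to the error until it reaches $\ln(1/\delta)$, and then its contribution stops growing.

| Setting (constant confidence) | Earlier upper bound | Optimal error |
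|---|---|---|
| $\delta=0$, fixed $\varepsilon$, $\log^2m=o(\log b)$ | $O(\log b/\varepsilon)$ with gaps [1] | $(1+o(1))\ln b/(2\varepsilon)$ |
| $\lambda=\omega(L\log L)$, fixed $\varepsilon,m$ | $O(\min\{\log b,L\lambda^2\}/\varepsilon)$ [3, 5] | $(1+o(1))\Lambda/(2\varepsilon)$ |
| $\delta\le(\varepsilon/L)^2$, large $\mu$, $m=1$ | $O(\min\{\log b,L\lambda^2\}/\varepsilon)$ [3, 5] | $\Theta(\Lambda/\varepsilon)$ |

### 1.1 Relation to Past Work

A single quantile is essentially equivalent to the *interior point problem*, which asks for a point between the smallest and largest input. Bun, Nissim, Stemmer and Vadhan [2] related that problem to releasing and properly learning thresholds, and proved an $\Omega(L)$ lower bound. A lower bound of order $L\lambda/\varepsilon$, for a restricted range of $\delta$, is recorded in Vadhan's survey [7]. Our lower bound is the construction of [2] with repeated points, and only its bookkeeping is new. The main contribution is a mechanism that matches it, constant included.

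Upper bounds improved from exponential in $L$ [6, 2] to $\tilde O(L^{1.5})$ [4] and then to $O(L\log^2(L/\beta\delta)/\varepsilon)$ [3], the bound used in current applications [9]. A recent preprint [8, Theorem 7.1] obtains sample complexity $\Theta(L\log L)$ for learning thresholds when $\delta$ is inverse polynomial in the sample size. It does so through constant-factor estimates that also involve iterated logarithms. Our second result has the same order in that regime, and we do not claim that case as new. To our knowledge, the leading constant was not known.

For many quantiles, Kaplan, Schnapp and Stemmer [5] recurse on the middle quantile, while [1] combines slices of the sorted data with continual counting. We use both ideas to localize the quantiles before refining them.

**Our Approach.** Like [2, 3, 4], we repeatedly replace points by depths in a binary tree. We introduce a deterministic map for this purpose that preserves adjacency on every input. It discards exactly $t$ points per level, and $t\approx\lambda/\varepsilon$ is just what the lower bound spends per level. We then make the choices for all levels in one draw of an exponential mechanism. Its score is an inverse sensitivity [10], and its support depends on the data, as in the choosing mechanism of [6].

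**Limitations.** The constant in $(\star)$ is large, and we give no running-time bound for the mechanism that attains the leading constant. We do not determine that constant when $\lambda=O(L\log L)$ or when $m$ is too large for $(\star)$. Datasets are multisets, and the lower bound uses repeated points. We report no experiments.

## 2 Background

A dataset $X$ is a multiset of $n$ points in $[b]=\{0,\dots,b-1\}$. We write $X(A)$ for the number of its points in $A$, and $X+x$ for the result of adding $x$. Its order statistics $x_{(i)}$ are padded by $x_{(i)}=0$ for $i\le0$ and $x_{(i)}=b-1$ for $i>n$. For an integer $r$, the rank error is
$$\operatorname{err}_X(r,z)=\min\{e\in\mathbb Z_{\ge0}:\ x_{(r-e)}\le z\le x_{(r+e)}\}.$$
For distinct points and $0\le r\le n$, this is within $1$ of the error used in [1]. It changes by at most $1$ if $r$ changes by $1$ or a point is added. The error for $m$ quantiles is $\max_j\operatorname{err}_X(\lfloor q_jn\rfloor,z_j)$.

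**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all events $S$ and adjacent $X,X'$. Add/remove adjacent datasets differ by one insertion or deletion, and substitute adjacent datasets differ by one replacement.

We use adaptive composition, group privacy, the Laplace mechanism [13] and the following standard tools.

- *Exponential mechanism* [14]. Sampling $z\in[b]$ with weight $\exp(\frac\varepsilon2\min\{W(\le z),W(\ge z)\})$ is $\varepsilon$-DP. It returns an interior point of $W$ except with probability $be^{-\varepsilon|W|/4}$.
- *AboveThreshold* [13]. Perturb a threshold by $\mathrm{Lap}(2/\varepsilon)$ and each query of sensitivity $1$ by $\mathrm{Lap}(4/\varepsilon)$. Reporting the first query above the threshold is $\varepsilon$-DP.
- *Continual counting* [11, 12]. For $N$ public thresholds $a$, the counts $X(\le a)$ have $\varepsilon$-DP integer estimates with maximum error $O(\log(2N)\log(2N/\beta)/\varepsilon)$, with probability $1-\beta$.

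Let $J$ be the number of indices $1\le i\le L$ with $\ell_i\ge\lambda$, and put $\rho=\ell_{J+1}$. We read $J\lambda$ as $0$ when $J=0$. Define $b_0=b$, $D_i=\lceil\log_2b_i\rceil$ and $b_{i+1}=D_i+1$. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** We have $J+1\le\min\{L,2\Lambda/\mu\}$, $\rho\le\mu\le\Lambda\le L\mu$, and
$$J\lambda+\rho\le\Lambda\le J\lambda+\rho+2\ln\mu .$$
Moreover, $b_J\le3e^\rho$ and $D_J+1\le3\rho$.

**Lemma 2.2.** Let $r$ be a fixed integer, or let $r=\lfloor q|X|\rfloor$. Under either adjacency, the window $x_{(r-h)},\dots,x_{(r+h)}$ changes by at most one substitution. Any interior point of the window has error at most $h$.

## 3 Proposed Algorithm: ChainQuantiles

Proofs for this section are in Appendix A.

### 3.1 Technical Overview

Tree $i$ is the complete binary tree of depth $D_i$ with leaves $[2^{D_i}]\supseteq[b_i]$. We identify a node with its interval of leaves. The *landmarks* of a node are its smallest leaf, its largest leaf and, for an internal node, the smallest leaf of its right child. The last of these is its *midpoint*.

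For a multiset $Y$ of leaves in a tree of depth $D$ and an integer $t\ge1$, let
$$F_Y(y)=\sum_{v\text{ of depth }y}(Y(v)-t)_+,\qquad 0\le y\le D.$$
This function is nonincreasing, because $(a+a'-t)_+\ge(a-t)_++(a'-t)_+$ for $a,a'\ge0$. Define $\Phi_t(Y)$ as the multiset on $\{0,\dots,D\}$ that has exactly $F_Y(y)$ points greater than or equal to $y$, for every $y$.

**Lemma 3.1.**

1. $|\Phi_t(Y)|=(|Y|-t)_+$.
2. $\Phi_t(Y+x)$ is $\Phi_t(Y)$ with at most one point added.
3. If $y$ is an interior point of $\Phi_t(Y)$, some node of depth $y$ holds more than $t$ points of $Y$. Every such node has a landmark that is an interior point of $Y$.
4. For a set $A$ of leaves, let $A'$ consist of $D$ and the depths of the nodes both of whose children meet $A$. Then $|A'|\le\max\{|A|,1\}$, and $\Phi_t(Y)$ has at most as many points outside $A'$ as $Y$ has outside $A$.

Fix thresholds $t_0,\dots,t_J$. For a dataset $Y$, put $Y_0=Y$ and $Y_{i+1}=\Phi_{t_i}(Y_i)$, so that $Y_i$ lies in $[b_i]$.

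A *chain* is a sequence $(z;v_0,\dots,v_J)$ with $v_i$ a node of tree $i$. We require that $z\in[b]$ is a landmark of $v_0$, and that the depth of $v_i$ is a landmark of $v_{i+1}$ for $i<J$. We call $z$ the *answer* of the chain. On a dataset $Y$, the chain is

- *heavy* if $Y_i(v_i)>t_i$ for all $i\le J$;
- *supported* if $Y_i(v_i)\ge1$ for all $i<J$;
- *fragile* if it is supported and $Y_i(v_i)=1$ for some $i<J$.

By Lemma 3.1(2), adding points preserves the first two properties. We also allow two *trivial* chains, with answers $0$ and $b-1$ and no nodes. They are always heavy and supported, and never fragile.

**Lemma 3.2.** Let $h_0=\lceil\frac12\sum_{i\le J}t_i\rceil$. For every dataset $Y$ and integer $p$, some heavy chain has an answer $z$ with $\operatorname{err}_Y(p,z)\le h_0$.

We will take $t_i\approx\lambda/\varepsilon$ for $i<J$ and $t_J\approx\rho/\varepsilon$, so that $h_0\approx\Lambda/(2\varepsilon)$. The number of supported chains grows with $|Y|$. We therefore first spend a small part of the privacy budget on cutting the data into small cells.

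### 3.2 Implementation Details

**A coarse interior point.** Algorithm 1 takes parameters $\varepsilon'\le1$, $\zeta\in(0,1)$ and $j\ge1$. Put $\varepsilon_0=\varepsilon'/8$, $\zeta_0=\zeta/9$ and $T=\lceil C_0\ln(2j/\zeta_0)/\varepsilon_0\rceil$ for a large constant $C_0$. If a step is undefined, the output is $0$.

> **Algorithm 1: Coarse$(W)$**
>
> 1. Set $W_0=W$. For $i=0,\dots,j-1$:
>    - let $S_i$ be the $2T$ smallest points of $W_i$;
>    - draw $G_i\in\mathbb Z$ with probability proportional to $e^{-\varepsilon_0|G_i|}$;
>    - obtain $V_i$ by deleting the $3T+G_i$ smallest points of $W_i$ (all such numbers are clamped to $[0,|W_i|]$);
>    - set $W_{i+1}=\Phi_{6T}(V_i)$.
> 2. For an internal node $v$ of tree $i$, let $\Gamma_i(v)$ be the smaller of the $V_i$-counts of its children. Run AboveThreshold with budget $\varepsilon_0$ and threshold $4T$ on the queries $\max_v\Gamma_i(v)$, $i<j$. Let $i^*$ be the reported index, or $j$ if there is none.
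> 3. If $i^*=j$, obtain $y_j\in[b_j]$ from the exponential mechanism on $W_j$ with budget $\varepsilon_0$. Otherwise, give each internal node the score $(\min\{\Gamma_{i^*}(v),2T\}-T)_+$ and add $\mathrm{Lap}(1/\varepsilon_0)$ to the positive scores. Let $y_{i^*}$ be the midpoint of the first node whose result is at least $T/2$.
> 4. For $i=i^*-1,\dots,0$, let $v_i$ be the node of depth $y_{i+1}$ with the largest $V_i$-count. Let $y_i$ be its smallest landmark $a$ with $S_i(\le a)+\mathrm{Lap}(3/\varepsilon_0)\ge T$.
> 5. Return $y_0$.

The recursion and the balance test follow TreeLog [4, 3]. The new parts are the map $\Phi$ and the unused buffer of random length behind each slice.

For an integer rank, a *coarse call* applies Coarse with $j=J$ to the window of Lemma 2.2. If $J=0$, it applies the exponential mechanism instead.

**Parameters.** Assume $(\star)$, let $C_1$ be a large constant chosen before $C$, and set
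$$\alpha=\frac{\gamma\varepsilon}{100},\qquad \varepsilon_1=\varepsilon-12\alpha,\qquad s=\Big\lfloor\frac{\gamma\mu}{100\varepsilon}\Big\rfloor,\qquad g=\Big\lfloor\frac{\gamma\Lambda}{10\varepsilon}\Big\rfloor,$$
$$t_i=s+1+\lceil\lambda/\varepsilon_1\rceil\ \ (i<J),\qquad t_J=s+\lceil\rho/\varepsilon_1\rceil,\qquad h=h_0+s,$$
$$w=\lceil C_1\tau^2/\alpha\rceil,\qquad E=\lceil C_1\tau\Lambda/\alpha\rceil,\qquad R=\lceil\log_2(2m+1)\rceil.$$
Let $k$ be the least multiple of $g$ that is at least $6E+2\Lambda/\varepsilon$. The *grid* consists of the $K=2k/g+1$ multiples of $g$ in $[-k,k]$. Finally, put
$$M=\bigl(84\mu(3k)^L\bigr)^K,\qquad \xi=(K+1)Me^{-\alpha s}.$$

**Lemma 3.3.** Under $(\star)$,
$$k\ge LK/\alpha,\qquad \xi\le\min\{\alpha,\beta/(12m)\},\qquad h+g+2w+1\le(1+\gamma)\Lambda/(2\varepsilon).$$

**Refinement.** A *tuple* $c$ has one chain, with answer $z_p$, for each grid rank $p$. It is heavy or supported if all its chains are. It is fragile if it is supported and has a fragile chain.

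Let $\operatorname{Err}_Y(c)=\max_p\operatorname{err}_Y(p,z_p)$. Let $d_Y(c)$ be the least number of points whose addition to $Y$ makes $c$ heavy, possibly $\infty$. Define
$$\varphi(d)=\alpha\min\{d,s\}+\varepsilon_1(d-s)_+ .$$

> **Algorithm 2: Refine$(Y)$**
>
> Output a tuple or $\bot$, with probability proportional to
> $$\omega_Y(c)=\mathbf 1[c\text{ is supported on }Y]\cdot e^{-\varphi(d_Y(c))-\alpha(\operatorname{Err}_Y(c)-h_0)_+-\alpha(|Y|-k)_+},\qquad \omega_Y(\bot)=e^{-\alpha(k-|Y|)_+}.$$

> **Algorithm 3: ChainQuantiles$(X,q_1,\dots,q_m)$**
>
> 1. Release an estimate $\hat n$ of $n$ with budget $\alpha/4$. Put $\hat r_j=\lfloor q_j\hat n\rfloor$.
> 2. Sort the $2m$ ranks $\hat r_j\pm2E$ and answer them in $R$ rounds. Each round treats the middle rank $p$ of every maximal run of unanswered ranks:
>    - let $a\le a'$ be the answers on the two sides of the run, using $0$ and $b-1$ at the ends;
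>    - estimate $X(\le a)$ by $\hat u$, with one use of continual counting per round at budget $\alpha/(4R)$;
>    - make a coarse call on $X\cap(a,a')$ for rank $p-\hat u$, with $\varepsilon'=\alpha/(4R)$ and $\zeta=\min\{\delta/(4R),\beta/(8m)\}$ (if $J=0$, with failure probability $\beta/(8m)$);
>    - clamp the result to $[a,a']$.
> 3. Let $a_0<\dots<a_N$ consist of $0$, $b-1$, and all points of $[b]$ within distance $1$ of an answer from Step 2. Estimate each $X(\le a_i)$ by $\hat u_i$, using continual counting with budget $\alpha/4$.
> 4. Assign to $\hat r_j$ the largest $i<N$ with $\hat u_i\le\hat r_j$, or $i=0$ if there is none. Run Refine once on each assigned cell $X\cap(a_i,a_{i+1})$.
> 5. Let $z_j$ be that run's answer for the grid rank nearest to $\hat r_j-\hat u_i$, clamped to $[a_i,a_{i+1}]$. If the run returned $\bot$, let $z_j=a_i$.

## 4 Privacy Analysis

Proofs for this section are in Appendix B. We begin with Algorithm 1.

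**Lemma 4.1.** There is a size $n_1=O\bigl((j\ln(2j/\zeta)+\ln b_j)/\varepsilon'\bigr)$ such that Coarse, on inputs of any fixed size at least $n_1$, is $(\varepsilon',\zeta)$-DP under substitution. It returns an interior point with probability at least $1-\zeta$ and runs in polynomial time.

In the proof, we lengthen the buffer behind the first affected slice by one, after which the two executions coincide. The idea of delaying the shift to a later boundary comes from the map $F^-$ in [1].

**Technical Challenge.** Two obstacles stand between Refine and the right constant.

First, an exponential mechanism normally spends half of its budget on its normalizer. The small initial slope of $\varphi$ avoids this, because almost all the weight lies where $d_Y<s$.

Second, the node $v_J$ need not contain data, so it has about $e^\rho$ possible values. A direct union bound over fragile chains would add $\rho/\varepsilon$ to every threshold $t_i$, whereas the lower bound pays for $\rho$ only once.

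**Key Idea.** The points needed to fill a fragile node cannot also fill a last node that lies away from the data. Let $A_0$ be the set of values in $Y$, and let $A_{i+1}=A_i'$ as in Lemma 3.1(4). Among the distinct last nodes of a tuple $c$ that are disjoint from $A_J$, let $f(c)$ count those that are minimal under inclusion.

**Lemma 4.2.** Every tuple satisfies $d_Y(c)\ge f(c)\,t_J$. If one of its chains has $Y_i(v_i)=1$ for some $i<J$, then $d_Y(c)\ge t_i-1+f(c)\,t_J$.

**Lemma 4.3.** Assume $(\star)$. For every $Y$, the total weight $Z_Y$ of all outputs of Refine is at least $1$. Furthermore:

1. the tuples with $d_Y\ge s$ have total weight at most $\xi$;
2. the fragile tuples have total weight at most $\xi\delta$;
3. the tuples with $d_Y<s$ and $\operatorname{Err}_Y>h$ have total weight at most $\xi$.

**Lemma 4.4.** Assume $(\star)$, and let $P,P'$ be the output distributions of Refine on $Y$ and $Y+x$. For every event $S$,
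$$P(S)\le e^{6\alpha}P'(S),\qquad P'(S)\le e^{\varepsilon_1+4\alpha}P(S)+\xi\delta .$$

Only one direction costs $\varepsilon_1$, so a substitution costs little more than an insertion.

**Theorem 4.5.** Under $(\star)$, ChainQuantiles is $(\varepsilon,\delta)$-DP under both add/remove and substitute adjacency.

## 5 Utility Analysis

Proofs for this section are in Appendix C.

**Theorem 5.1.** Assume $(\star)$. For every dataset and any $m$ quantiles, ChainQuantiles has error at most $(1+\gamma)\Lambda/(2\varepsilon)$ with probability at least $1-\beta$.

**Theorem 5.2.** Let $q$ be central, and consider any $(\varepsilon,\delta)$-DP mechanism for $q$ under either adjacency. On some dataset of size $n$, with probability at least $1/2$, its error is at least
$$\frac1{2\varepsilon}\sum_{i=1}^{J+1}\Bigl(\min\{\ell_i,\ln(\varepsilon/\delta)\}-\ln(30L\mu)\Bigr)_+ .$$
Under $(\star)$, this is at least $(1-\gamma)\Lambda/(2\varepsilon)$.

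Below, the *optimal error* is the least error that a private mechanism can guarantee with probability $1-\beta$ on all datasets of size $n$. We fix $\beta\le1/3$ and assume that at least one requested quantile is central.

### 5.1 Pure Differential Privacy

**Corollary 5.3.** Fix $\varepsilon\le1$ and let $\delta=0$. If $b\to\infty$ and $\log^2m=o(\log b)$, the optimal error is $(1+o(1))\ln b/(2\varepsilon)$.

The usual guarantee for one quantile from the exponential mechanism is about $2\ln b/\varepsilon$, which is four times larger. Corollary 5.3 also shows that, in this range, additional quantiles cost nothing to first order.

### 5.2 Approximate Differential Privacy

**Corollary 5.4.** Fix $\varepsilon\le1$ and $m$. If $b\to\infty$ and $\lambda/(L\ln L)\to\infty$, the optimal error is $(1+o(1))\Lambda/(2\varepsilon)$. In the same regime, the interior point problem under substitution, with failure probability $1/3$, has sample complexity $(1+o(1))\Lambda/\varepsilon$.

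For example, if $\ln\ln b\ll\lambda\le\ln b$, the optimal error is asymptotic to $\lambda/(2\varepsilon)$. If $\ln\ln\ln b\ll\lambda\le\ln\ln b$, it is asymptotic to $\lambda/\varepsilon$. If $\lambda=L^2$, it is asymptotic to $L\lambda/(2\varepsilon)$.

**Corollary 5.5.** Let $\varepsilon\le1$ and $0\le\delta\le(\varepsilon/L)^2$, and let $\mu$ exceed an absolute constant. For one central quantile and $\beta=1/3$, the optimal error is $\Theta(\Lambda/\varepsilon)$, with absolute constants. A single coarse call attains it in polynomial time.

## 6 Conclusion

Under $(\star)$, the optimal rank error is $\Lambda/(2\varepsilon)$ up to a factor $1\pm\gamma$, and one formula covers both pure and approximate privacy. It remains open whether the same constant holds for $\lambda=O(L\log L)$, and whether it can be attained efficiently throughout $(\star)$. The lower bounds for continual counting [15, 16] suggest that a second term becomes visible once $m$ is large. Determining the constant at that transition is another open problem.

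## A Omitted Proofs From Sections 2 and 3

### A.1 Proof of Lemma 2.1

If $J=0$, then $\rho=\mu=\ln b$. If $J\ge1$, then $\mu=\lambda$ and $\ln16\le\rho<\lambda$. In both cases $J+1\le L$. The first $J+1$ terms of $\Lambda$ sum to $J\lambda+\rho$. The others sum to at most $2\ln\rho$, because $\ln x\le x/2$. Every term is at most $\mu$, and $\Lambda\ge\max\{J,1\}\mu$. This gives the claims about $\Lambda$.

If $b_i\le3\ell_i$ and $\ell_{i+1}\ge\ln16$, then
$$b_{i+1}\le(\ell_{i+1}+\ln3)/\ln2+2\le3\ell_{i+1}.$$
By induction, $b_J\le3\ell_J=3e^\rho$ and $D_J+1=b_{J+1}\le3\rho$. ∎

### A.2 Proof of Lemma 2.2

An insertion moves the entry with index $i$ of the padded sequence to index $i$ or $i+1$. Hence the window of $X+x$ with indices $p,\dots,p'$ contains the entries of $X$ with indices $p,\dots,p'-1$. An insertion increases $r$ by $0$ or $1$, so the claim follows for add/remove adjacency. For a substitution, apply the same observation to the common part of the two datasets. The error bound is the definition of $\operatorname{err}$. ∎

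### A.3 Proof of Lemma 3.1

(1) The size is $F_Y(0)=(|Y|-t)_+$.

(2) Adding $x$ increases $F_Y(y)$ by one exactly when the ancestor of $x$ at depth $y$ already holds at least $t$ points. These depths form an initial segment of $\{0,\dots,D\}$, possibly empty.

(3) Since $F_Y(y)\ge1$, some node $v$ of depth $y$ holds more than $t$ points. Consider any such $v$. If $v$ is a leaf, it is a data point. If $Y$ has a point outside $v$, the endpoint of $v$ on that side is interior.

Otherwise $v$ is internal and contains all of $Y$. As $\Phi_t(Y)$ has a point at most $y$, we have $F_Y(y+1)<F_Y(0)$. So neither child contains all of $Y$, and the midpoint of $v$ is interior.

(4) A nonempty set $A$ has $|A|-1$ branching nodes, which gives the size bound. If $Y$ lies in $A$ and $y\notin A'$, each node of depth $y$ has all its points in one child. Then $F_Y(y)=F_Y(y+1)$, so $y$ does not occur in $\Phi_t(Y)$. For general $Y$, add the points outside $A$ one at a time and use (2). ∎

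### A.4 Proof of Lemma 3.2

If $p-h_0\le0$ or $p+h_0>|Y|$, a trivial chain works. Otherwise the window $V$ with indices $p-h_0,\dots,p+h_0$ is contained in $Y$ and has more than $\sum_it_i$ points. Thus $V_{J+1}$ is nonempty and has an interior point.

Apply Lemma 3.1(3) at levels $J,J-1,\dots,0$. The result is a chain that is heavy on $V$ and whose answer is interior to $V$. It is also heavy on $Y$. ∎

### A.5 Proof of Lemma 3.3

The implicit constants here do not depend on $C$. Condition $(\star)$ gives $\tau^2,L,1/\gamma\le\mu$ and $\gamma\mu\ge C$. Hence
$$k=O\bigl(\tau\Lambda/(\gamma\varepsilon)\bigr),\qquad K=O(\tau/\gamma^2),\qquad \ln k=O(\ln(\mu/\varepsilon)).$$
First, $LK/\alpha=O(L\tau/(\gamma^3\varepsilon))=O(\mu/(C\varepsilon))$, which is at most $k$.

Second,
$$\ln\frac{12m(K+1)M}{\alpha\beta}=O\bigl(\gamma^{-2}\tau L\ln(\mu/\varepsilon)\bigr)=O(\gamma^2\mu/C),$$
whereas $\alpha s\ge\gamma^2\mu/20000$. This gives the bound on $\xi$.

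Finally, $1/\varepsilon_1\le(1+\gamma/7)/\varepsilon$ and $s+2\le\gamma\mu/(50\varepsilon)$. By Lemma 2.1,
$$h\le\frac{J\lambda+\rho}{2\varepsilon_1}+\frac{(J+1)(s+2)}2+s+1\le\frac{\Lambda}{2\varepsilon}+\Bigl(\frac1{14}+\frac1{25}\Bigr)\frac{\gamma\Lambda}{\varepsilon}.$$
Both $g$ and $2w+1$ are at most $\gamma\Lambda/(10\varepsilon)$, which proves the last inequality. ∎

## B Omitted Proofs From Section 4

### B.1 Proof of Lemma 4.1

Let $n_0=10Tj+\lceil4\ln(b_j/\zeta_0)/\varepsilon_0\rceil$ and $n_1=n_0+1$. We analyze all inputs of size at least $n_0$. For large $C_0$, we have $\|G\|_\infty<T/4$ except with probability $\zeta_0$.

*Accuracy.* Fix any $G$ with $\|G\|_\infty\le T$. Each level loses at most $10T$ points, so $|W_j|\ge4\ln(b_j/\zeta_0)/\varepsilon_0$. Call the run *good* if the following hold:

- all noise values in Steps 2 and 4 have magnitude below $T/4$;
- if $i^*<j$, so does the noise at the first node of maximum score;
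- if $i^*=j$, the exponential mechanism returns an interior point.

The run is good except with probability $2\zeta_0$. Consider a good run.

If $i^*<j$, then $\max_v\Gamma_{i^*}(v)\ge2T$. Some node has score $T$, so Step 3 selects a node. Every node of positive score has data in both children. Thus $y_{i^*}$ is interior to $W_{i^*}$, as it also is when $i^*=j$.

For $i<i^*$ we have $\max_v\Gamma_i(v)<5T$. Two disjoint nodes therefore cannot both hold $5T$ points of $V_i$, as their lowest common ancestor shows. Suppose $y_{i+1}$ is interior to $W_{i+1}$. By Lemma 3.1(3),
$$V_i(v_i)>6T,\quad\text{and every other node of that depth has count below }5T.\tag{1}$$
Some landmark $a^*$ of $v_i$ is interior to $V_i$. It has $S_i(\le a^*)=2T$ and passes the test. Any landmark $a$ that passes has $S_i(\le a)>0$. Hence $\min W_i\le y_i\le a^*\le\max W_i$. By induction $y_0$ is interior, and the total failure probability is at most $3\zeta_0$.

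*Privacy.* Let $W'=W+x$. Given $G$, run Step 1 on both inputs, and let $i_0$ be the first level at which the slices $S_i,S_i'$ differ. Obtain $G'$ by increasing $G_{i_0}$ by one, or put $G'=G$ if no slices differ.

Whether $i_0=i$ depends only on $G_0,\dots,G_{i-1}$. So $i_0$ is the same for $G$ and $G'$, and $G\mapsto G'$ is a bijection of $\mathbb Z^j$. It changes probabilities by a factor of at most $e^{\varepsilon_0}$.

Suppose $\|G\|_\infty,\|G'\|_\infty\le T$, and compare the runs on $(W,G)$ and $(W',G')$. Deleting equally many smallest points preserves the relation "one extra point", and so does $\Phi_{6T}$. Thus $W_i'$ is $W_i$ with one extra point for $i\le i_0$.

At level $i_0$ the extra point belongs to the slice. The longer buffer then gives $V_{i_0}'=V_{i_0}$, and all later levels agree. So each pair $V_i,V_i'$, and the pair $W_j,W_j'$, differs by at most one insertion. At most one pair of slices differs, and it differs by a substitution.

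Step 2 therefore costs $\varepsilon_0$. In Step 3, an insertion changes the score of $v$ only if the child receiving the point has count in $[T,2T)$ and its sibling has a larger count. Then $v$ holds more than $2T$ points, so no ancestor's score changes. Hence at most one score changes, and it changes by one. If that score changes from $0$ to $1$, its noisy value reaches $T/2$ with probability at most $\zeta_0$. So Step 3 costs $(\varepsilon_0,\zeta_0)$ in either branch.

For Step 4, modify one run so that it takes each $v_i$ to be the node of depth $y_{i+1}$ with the largest count in the *other* run's data. By (1), this does not alter a good run. Both runs now use the same rule for $v_i$. They differ in at most three Laplace counts, all at one level, which costs $\varepsilon_0$.

Conditionally on $G,G'$, the outputs are thus $(3\varepsilon_0,3\zeta_0)$-indistinguishable in both directions. Summing over the bijection gives $(4\varepsilon_0,4\zeta_0)$. A substitution is a deletion followed by an insertion, so it costs
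$$\bigl(8\varepsilon_0,\ 4\zeta_0(1+e^{4\varepsilon_0})\bigr).$$
This would give $11\zeta_0$ in the second coordinate. Enlarging $C_0$ makes each of the three noise-tail probabilities above at most $\zeta_0/2$, while the exponential mechanism still fails with probability at most $\zeta_0$. The term $4\zeta_0$ then becomes $2.5\zeta_0$, and $2.5\zeta_0(1+e^{1/2})<\zeta$.

Only occupied nodes need to be stored, and the exponential mechanism can be sampled by intervals. The running time is therefore polynomial in the input size. ∎

### B.2 Proof of Lemma 4.2

Assume $d=d_Y(c)$ is finite. Let $Y^+$ be obtained by adding $d$ points that make $c$ heavy, and let $\nu_i$ count the points of $Y_i^+$ outside $A_i$. By Lemma 3.1(4), each $Y_i$ lies in $A_i$, and
$$d\ge\nu_0\ge\nu_1\ge\dots\ge\nu_J.$$
The $f(c)$ minimal nodes are pairwise disjoint and avoid $A_J$. Each holds more than $t_J$ points of $Y_J^+$. Thus $\nu_J\ge f(c)t_J$, which proves the first claim.

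Now suppose that $v_i$, with $i<J$, holds exactly one point $x^*$ of $Y_i$. By Lemma 3.1(2), $Y_i^+$ is $Y_i$ with at most $d$ points added, and at least $t_i$ of them lie in $v_i$. Let $U$ be $Y_i$ together with $t_i-1$ of these points. Let $U^*$ be $Y_i$ together with $t_i-1$ further copies of $x^*$.

The counts of $U$ and $U^*$ differ only at descendants of $v_i$, where both are at most $t_i$. Hence $\Phi_{t_i}(U)=\Phi_{t_i}(U^*)$. This multiset lies in $A_{i+1}$, because $U^*$ lies in $A_i$.

At most $d-(t_i-1)$ further insertions turn $U$ into $Y_i^+$. Therefore $d-(t_i-1)\ge\nu_{i+1}\ge f(c)t_J$. ∎

### B.3 Proof of Lemma 4.3

If $|Y|\ge k$, then $\omega_Y(\bot)=1$. Otherwise Lemma 3.2 gives a heavy tuple with $\operatorname{Err}_Y\le h_0$, and this tuple has weight $1$.

Put $\bar n=\max\{|Y|,k\}$. We count the supported tuples with $f(c)=f$, where $0\le f\le K$.

- Tree $J$ has fewer than $4b_J\le12e^\rho$ nodes, so the minimal nodes can be chosen in at most $(12e^\rho)^f$ ways.
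- The last node of a nontrivial chain contains one of these nodes or a leaf of $A_J$. Since $K\le k$, this leaves at most $(\bar n+K)(D_J+1)\le6\bar n\rho$ choices.
- Given $v_{i+1}$, there are at most three depths for $v_i$, and at most $\bar n$ occupied nodes at each depth.
- Given $v_0$, there are at most three answers.

Including the trivial chains, each chain has at most $7\mu(3\bar n)^L$ possibilities. The number of tuples is thus at most $M(\bar n/k)^{LK}e^{f\rho}$. Since $k\ge LK/\alpha$, we have $(\bar n/k)^{LK}\le e^{\alpha(\bar n-k)}$. Therefore
$$\sum_{c\text{ supported},\ f(c)=f}e^{-\alpha(|Y|-k)_+}\le Me^{f\rho}.\tag{2}$$

(1) If $d_Y(c)\ge s$, Lemma 4.2 gives $d_Y(c)\ge\max\{s,ft_J\}\ge s+f\rho/\varepsilon_1$. So $\varphi(d_Y(c))\ge\alpha s+f\rho$. Apply (2) and sum over $f$.

(2) If $J=0$, there are no fragile tuples. Otherwise Lemma 4.2 shows that a fragile tuple has $d_Y(c)\ge s+(\lambda+f\rho)/\varepsilon_1$. The same sum gains a factor $e^{-\lambda}=\delta$.

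(3) If $d_Y(c)<s\le t_J$, then $f(c)=0$. An error above $h$ contributes a factor of at most $e^{-\alpha s}$. Apply (2) with $f=0$. ∎

### B.4 Proof of Lemma 4.4

Let $Y'=Y+x$. Heaviness is preserved by insertions, so $d_{Y'}\le d_Y\le d_{Y'}+1$. Each of the two other penalties changes by at most $\alpha$. This gives three comparisons, all of which also hold for $\bot$.

- Every tuple satisfies $\omega_Y(c)\le e^{2\alpha}\omega_{Y'}(c)$.
- If $c$ is not fragile on $Y'$, then $\omega_{Y'}(c)\le e^{\varepsilon_1+2\alpha}\omega_Y(c)$. Indeed, such a tuple is supported on $Y$ whenever it is supported on $Y'$.
- If $d_{Y'}(c)<s$, then $\omega_{Y'}(c)\le e^{3\alpha}\omega_Y(c)$. Here $d_Y(c)\le s$, so only the small slope of $\varphi$ is used. Also $Y_i(v_i)\ge t_i+1-s\ge1$, so $c$ is supported on $Y$.

The first comparison gives $Z_Y\le e^{2\alpha}Z_{Y'}$. The third, with Lemma 4.3(1), $Z_Y\ge1$ and $\xi\le\alpha$, gives
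$$Z_{Y'}\le e^{3\alpha}Z_Y+\xi\le e^{4\alpha}Z_Y.$$
Now divide the first two comparisons by the normalizers. Fragile tuples contribute at most $\xi\delta/Z_{Y'}\le\xi\delta$ to $P'$. ∎

### B.5 Proof of Theorem 4.5

Clamping keeps the answers of Step 2 sorted, so the cells in each round are disjoint. An insertion affects at most one coarse call per round. By Lemmas 2.2 and 4.1 and composition, Steps 1–3 are $(\alpha,\delta/4)$-DP under add/remove adjacency. They are therefore $(2\alpha,3\delta/4)$-DP under both adjacencies.

Fix their transcript. The cells of Step 4 are then public and disjoint, so Lemma 4.4 also holds for the joint output of all runs of Refine.

For a substitution, pass through the common part of the two datasets and use each inequality of Lemma 4.4 once. This costs $(\varepsilon_1+10\alpha,\xi\delta)$, which also covers a single insertion or deletion. The total is $(\varepsilon_1+12\alpha,\ 3\delta/4+\xi\delta)$, which is within $(\varepsilon,\delta)$. ∎

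## C Omitted Proofs From Section 5

### C.1 Proof of Theorem 5.1

We first relate errors in a cell to errors in $X$.

**Claim.** Let $a\le a'$ and $Y=X\cap(a,a')$. Suppose $|\hat u-X(\le a)|\le e_1$ and $\operatorname{err}_Y(r-\hat u,z)\le e_2$. Let $e\ge e_1+e_2$ satisfy $a\le x_{(r+e)}$ and $a'\ge x_{(r-e)}$. Then clamping $z$ to $[a,a']$ gives error at most $e$ for rank $r$ in $X$.

*Proof.* Write $\kappa$ for the clamping map and $u=X(\le a)$. For every integer $i$, the padded order statistics satisfy $\kappa(y_{(i)})=\kappa(x_{(u+i)})$. Since $\kappa$ is monotone,
$$x_{(r-e)}\le\kappa(x_{(r-e)})\le\kappa(z)\le\kappa(x_{(r+e)})\le x_{(r+e)}.\qquad∎$$

*Steps 1–3.* Except with probability $\beta/4$, the estimates in Steps 1 and 3 have error at most $w$, and those in Step 2 have error $O(\tau^3/\alpha)$. Except with probability $\beta/4$, all $2m$ coarse calls succeed.

If $J\ge1$, then $(\star)$ gives $\ln(2J/\zeta)=O(\lambda)$. By Lemma 4.1, a coarse call has error $O(R\Lambda/\alpha)$. The exponential mechanism gives the same bound if $J=0$. For large $C_1$, the two errors in Step 2 sum to at most $E$.

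By induction over the rounds, every answer of Step 2 has error at most $E$. Indeed, $a$ is either $0$ or an answer to a rank at most $p$, so $a\le x_{(p+E)}$. The bound on $a'$ is symmetric, and the Claim applies.

*The assigned cells are small.* Let $r=\hat r_j$ be assigned to cell $i$, and put $Y=X\cap(a_i,a_{i+1})$. Either $a_i=0$ or $X(\le a_i)\le r+w$. Either $a_{i+1}=b-1$ or $X(\le a_{i+1})\ge r-w$. In all cases,
$$a_i\le x_{(r+w+1)},\qquad a_{i+1}\ge x_{(r-w)}.\tag{3}$$

Let $z^-$ and $z^+$ be the answers to $r-2E$ and $r+2E$. Since $E\ge w+1$, we have $z^-\le a_{i+1}$ and $z^+\ge a_i$.

If either of these is an equality, then $a_{i+1}=a_i+1$ by Step 3, and $Y$ is empty. Otherwise
$$x_{(r-3E)}\le z^-\le a_i<a_{i+1}\le z^+\le x_{(r+3E)}.$$
In both cases $|Y|\le6E<k-h$, where we used $h\le\Lambda/\varepsilon$.

*Refinement.* As $|Y|\le k-s$, the weight of $\bot$ is at most $e^{-\alpha s}\le\xi$. By Lemma 4.3, Refine returns a tuple with $\operatorname{Err}_Y\le h$ except with probability $3\xi$. There are at most $m$ runs, and $3m\xi\le\beta/4$.

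Let $z$ be the answer for the grid rank nearest to $p=r-\hat u_i$.

- If $|p|\le k$, then $\operatorname{err}_Y(p,z)\le h+g$.
- If $p>k$, then $z\ge y_{(k-h)}=b-1$, and the error is $0$.
- If $p<-k$, then $z\le y_{(-k+h)}=0$, and the error is again $0$.

By (3) and the Claim, $\operatorname{err}_X(\hat r_j,z_j)\le h+g+w$. Finally, $|\hat r_j-\lfloor q_jn\rfloor|\le w+1$, and Lemma 3.3 completes the proof. ∎

### C.2 Proof of Theorem 5.2

*Parameters.* Put $\sigma=\ln(10L\mu)$ and
$$n_i=\Big\lfloor\frac{\min\{\ell_{i+1},\ln(\varepsilon/\delta)\}-\sigma}{\varepsilon}\Big\rfloor,\qquad 0\le i\le J.$$
These numbers are nonincreasing. Let $j$ be the last index with $n_j\ge1$. If there is none, the claimed bound is $0$. Put $N=\sum_{i\le j}n_i\le\Lambda/\varepsilon$. Since $\sigma+1\le\ln(30L\mu)$, it suffices to prove a lower bound of $N/2$.

Let $B_j=\lfloor\ell_j/(2\mu)\rfloor$. As $n_j\ge1$, we have $\ell_j\ge e^\sigma$, and so $B_j\ge\ell_j/(4\mu)$.

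If $j\ge1$, then $\mu=\lambda$. In that case put $Q=\lfloor e^\lambda\rfloor$ and $B_i=Q^{B_{i+1}}$ for $i<j$. Downward induction gives $B_i\le\ell_i/(2\mu)$, because
$$B_i\le e^{\ell_{i+1}/2}=\sqrt{\ell_i}\qquad\text{and}\qquad\sqrt{\ell_i}\ge e^{\lambda/2}\ge2\lambda.$$
In particular $B_0\le b$.

*The hard distribution, following [2].* For $i<j$, identify $[B_i]$ with the strings of $B_{i+1}$ digits in base $Q$, with positions numbered from $0$. Draw independent uniform points $u_i\in[B_i]$ for $i\le j$. For $a\in[B_{i+1}]$, let $\pi_i(a)$ keep the first $a$ digits of $u_i$ and set the others to zero.

Let $W_j$ consist of $n_j$ copies of $u_j$. For $i<j$, let $W_i$ consist of $\pi_i(W_{i+1})$ and $n_i$ copies of $u_i$. Then $W_0$ has $N$ points, in groups indexed by $0,\dots,j$.

Put $r=\lfloor qn\rfloor$. Complete $W_0$ to a dataset of size $n$ with copies of $0$ and $b-1$, so that $W_0$ starts at rank $r-\lfloor N/2\rfloor$. This is possible because $q$ is central. An output $z$ that is not interior to $W_0$ has error at least $N/2$.

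*Decoding.* Let $z_0=\min\{z,B_0-1\}$. Let $z_{i+1}$ be the length of the longest common prefix of $z_i$ and $u_i$, capped at $B_{i+1}-1$. For $i<j$, let $\mathcal E_i$ be the event that $z_i$ and $u_i$ agree in position $\max W_{i+1}$. Let $\mathcal E_j$ be the event $z_j=u_j$.

Suppose $z_i$ is interior to $W_i$, with $i<j$. All points of $W_i$ share their first $\min W_{i+1}$ digits with $u_i$, so $z_{i+1}\ge\min W_{i+1}$. Unless $\mathcal E_i$ occurs, we also have $z_{i+1}\le\max W_{i+1}$. Hence an interior output forces at least one of $\mathcal E_0,\dots,\mathcal E_j$.

*Using privacy.* For $i<j$, fix all of $u_0,\dots,u_j$ except the digit of $u_i$ in position $\max W_{i+1}$. Only group $i$ depends on this digit, and the map $z\mapsto z_i$ does not.

Delete group $i$, or replace it by zeros under substitute adjacency. The output is then independent of the digit, so $\mathcal E_i$ has probability $1/Q$. Restoring the group and applying group privacy gives
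$$\Pr[\mathcal E_i]\le e^{\varepsilon n_i}(1/Q+\delta/\varepsilon)\le3e^{-\sigma}.$$
The same argument, with $u_j$ in place of the digit, gives
$$\Pr[\mathcal E_j]\le e^{\varepsilon n_j}(1/B_j+\delta/\varepsilon)\le(4\mu+1)e^{-\sigma}.$$
These probabilities sum to at most $5L\mu e^{-\sigma}=1/2$. So on some dataset in the support, the error is at least $N/2$ with probability at least $1/2$.

By Lemma 2.1, the bound in the theorem is at least
$$\frac{J\lambda+\rho-(J+1)\ln(30L\mu/\varepsilon)}{2\varepsilon}\ \ge\ \Bigl(1-O\Bigl(\frac{\ln(L\mu/\varepsilon)}\mu\Bigr)\Bigr)\frac\Lambda{2\varepsilon}.$$
Under $(\star)$, the relative loss is at most $\gamma$. ∎

### C.3 Proofs of the Corollaries

*Corollaries 5.3 and 5.4.* In both regimes, $\tau(\tau+L\ln(\mu/\varepsilon))=o(\mu)$. So $(\star)$ holds with some $\gamma\to0$, and Theorems 4.5, 5.1 and 5.2 apply. For $\delta=0$, Lemma 2.1 gives $\Lambda=(1+o(1))\ln b$.

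For interior points, a median estimate with error at most $e$ is interior to any dataset of size $2e+2$. This gives the upper bound. Conversely, Appendix C.2 rules out success probability above $1/2$ on $N$ points, since the padding plays no role in that estimate. A solver for fewer points could be applied to the smallest points of $W_0$, so it is ruled out too.

*Corollary 5.5.* Suppose $J\ge1$. Lemmas 2.2 and 4.1, with $j=J$, $\varepsilon'=\varepsilon$ and $\zeta=\delta$, give error $O((J\lambda+\rho)/\varepsilon)$, because $J\le1/\delta$. Since $\ln(L/\varepsilon)\le\lambda/2$, each of the first $J$ terms in Theorem 5.2 is at least $\lambda/2-\ln(30\lambda)\ge\lambda/4$. Also $\Lambda\le3J\lambda$.

If $J=0$, the exponential mechanism gives error $O(\ln b/\varepsilon)$. The single term in Theorem 5.2 is at least $\frac12\ln b-\ln(30L\ln b)\ge\frac14\ln b$, and $\Lambda\le2\ln b$. ∎
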